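# The level at which copositive kernel approximations overtake the linear programming bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuryatnikova and Vera approximate the cone of copositive kernels by a semidefinite hierarchy. For spherical codes, its level zero is the linear programming (LP) bound and its limit is the size of the largest code. We determine how many levels are needed to improve on the LP bound by a constant factor when the dimension is fixed and the minimal angle tends to zero. At levels that are small compared with the size of the code, the hierarchy is asymptotically equal to the LP bound. Conversely, every level proportional to the size of the code gains a constant factor, unless the Cohn–Elkies bound is sharp and there is nothing to gain. As a consequence, for small angles in dimensions 4, 5, 6, 13 and 17, the three-point bound of Bachoc and Vallentin is stronger than all levels up to a constant fraction of the code size.

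## 1 Introduction

A kernel on a compact set is copositive if all its finite principal submatrices are copositive. Dobre et al. [14] expressed the stability number $\alpha(G)$ of a compact topological packing graph as a linear problem over such kernels. Kuryatnikova and Vera [15] extended the matrix hierarchies of de Klerk and Pasechnik [11] and Peña et al. [18] to this setting. Their semidefinite hierarchy gives bounds $\nu_0(G)\ge\nu_1(G)\ge\dots\ge\alpha(G)$, where level $r$ uses functions of $r+2$ points.

The main example is the graph $\mathcal G_n^\theta$, whose stable sets are the codes in $S^{n-1}$ with minimal angle at least $\theta$. Here $\nu_0$ is the LP bound of Delsarte, Goethals and Seidel [12]. In the computations of [15], level one improves on the LP bound for many kissing numbers, but does not improve on the three-point bound of Bachoc and Vallentin [1]. The comparison at higher levels is left open there. We ask how large the level has to be before the hierarchy gains a fixed percentage over its own level zero.

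Earlier work has concentrated on convergence and exactness. Bekker and de Oliveira Filho [4] show that the $(r+2)$-point bound is at least as strong as level $r$ of the linear hierarchy of [15]; see also [3]. For finite graphs, Baek and Vargas [2] prove that the sum-of-squares hierarchy of [11] is exact at level $\alpha-1$. The work closest to our lower bound is by Laurent and Vargas [16], who show that direct sums of copositive matrices can lie outside every level, and by Vargas, Vera and Dickinson [20], who construct graphs on which the bound of [18] needs $\alpha-1$ levels to be exact. Cohn and Salmon [8] study large-scale limits of packing bounds that are additive over disjoint unions. Their theory covers $\nu_0$, but the higher levels are not additive.

Our first contribution is the inequality
$$\nu_r\ \ge\ \nu_0\exp\Big(-12n\,(r/\nu_0)^{1/(2n-1)}\Big)$$
for $\mathcal G_n^\theta$, valid for all $n$, $\theta$ and $r$ (Theorem 2). It comes from a general estimate for graphs with many mutually non-adjacent parts (Theorem 1).

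Our second contribution is a converse (Theorem 3). Suppose that the Cohn–Elkies bound [6] is not sharp in $\mathbb R^{n-1}$. Then the two results together show that, as $\theta\to0$,
$$\nu_r/\nu_0\to1\quad\text{if and only if}\quad r/\alpha\to0 .$$
So the level needed for a constant-factor gain has the same order, $\theta^{-(n-1)}$, as the level at which an elementary counting argument already approximates $\alpha$. In contrast, the three-point bound gains a constant factor in several dimensions. Hence no fixed level of the hierarchy dominates it (Theorem 4).

Section 2 recalls the hierarchy and derives its dual. Section 3 proves the general estimate. Section 4 treats spherical codes, and Section 5 makes the comparison with the three-point bound. Three analytic propositions are proved in Section 6.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. The closed Euclidean ball of radius $R$ about the origin is $B_R$. Measures are finite non-negative Borel measures, and a measure on $V^k$ is *symmetric* if it is invariant under permutations of the coordinates.

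### 2.1 Kernels and the hierarchy

Let $V\subset\mathbb R^n$ be compact and non-empty. A *kernel* is a symmetric continuous function on $V^2$. It is *PSD* if its finite principal submatrices are positive semidefinite. A continuous function $S$ on $V^{r+2}$ is *2-PSD* if $S(\cdot,\cdot,z)$ is a PSD kernel for each $z\in V^r$.

Let $\sigma$ denote averaging over all permutations of the arguments, and put $\mathbf{Stk}^r(K)(x_1,\dots,x_{r+2})=K(x_1,x_2)$. The cones of [15] are
$$Q_r^V=\{K:\ \sigma(\mathbf{Stk}^r(K))\ge\sigma(S)\text{ pointwise for some 2-PSD }S\}.$$

Let $G=(V,E)$ be a *compact topological packing graph*, which means that each finite clique lies in an open clique. Let $D\subset V^2$ be the diagonal, and let $\bar E$ be the set of pairs of distinct non-adjacent vertices. These sets are closed and disjoint, so we can fix a kernel $g$ equal to $1$ on $D$ and to $0$ on $\bar E$. Define
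$$\nu_r(G)=\inf\{\lambda:\ K\in Q_r^V,\ K=\lambda-1\text{ on }D,\ K=-1\text{ on }\bar E\}.$$
By [15], $\alpha(G)\le\nu_{r+1}(G)\le\nu_r(G)$.

### 2.2 Dual measures and their properties

Let $I_k\subset V^k$ be the compact set of tuples whose entries form a stable set, with repetitions allowed. Let $\mathcal M_r(G)$ be the set of symmetric probability measures $\mu$ on $I_{r+2}$ such that $\int S\,d\mu\ge0$ for all 2-PSD $S$. Put $q(\mu)=\mu\{x_1=x_2\}$.

**Lemma 1.** *With the convention $1/\infty=0$,*
$$\frac1{\nu_r(G)}=\min_{\mu\in\mathcal M_r(G)}q(\mu)\ \ge\ \frac1{\alpha(G)}-\frac1{r+2}.$$

*Proof.* The set $\mathcal M_r(G)$ is non-empty and weak\* compact, and $q(\mu)=\int g(x_1,x_2)\,d\mu$. So the minimum $q$ exists. If $(K,\lambda)$ is feasible, integrating $\sigma(\mathbf{Stk}^r(K))\ge\sigma(S)$ against a minimizer gives $\lambda q\ge1$.

Conversely, let $\lambda q>1$ and $h=\sigma(\mathbf{Stk}^r(\lambda g-1))$. We claim that $\sigma(S)<h$ on $I_{r+2}$ for some 2-PSD $S$. Otherwise, separate the open convex set $\{f:f<h\}\subset C(I_{r+2})$ from the cone of restrictions of the functions $\sigma(S)$. This gives a non-zero non-negative measure $\mu$ with $\int\sigma(S)\,d\mu\ge0\ge\int h\,d\mu$ for all 2-PSD $S$. After normalizing and symmetrizing, $\mu\in\mathcal M_r(G)$ and $\lambda q(\mu)\le1$, a contradiction.

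Let $e(x,y)$ be the distance from $(x,y)$ to $I_2$. The function $\sigma(\mathbf{Stk}^r(e))$ is positive outside $I_{r+2}$. By compactness, $K=\lambda g-1+te$ satisfies $\sigma(\mathbf{Stk}^r(K))\ge\sigma(S)$ everywhere for large $t$. Thus $\nu_r(G)\le\lambda$.

The inequality is the counting argument behind [11]. A tuple in $I_N$ has at most $\alpha(G)$ distinct entries, so at least $N^2/\alpha(G)$ ordered pairs of its entries coincide. For $N=r+2$, integration gives $N+N^2q\ge N^2/\alpha(G)$. ∎

**Lemma 2.**

a. *A symmetric probability measure $\mu$ on $I_{r+2}$ lies in $\mathcal M_r(G)$ if*
$$\int f(x_1)f(x_2)\psi_1(x_3)\cdots\psi_r(x_{r+2})\,d\mu\ge0$$
*for all $f,\psi_j\in C(V)$ with $\psi_j\ge0$.*

b. *Let $(X_1,X_2,Z)$ have law $\mu\in\mathcal M_r(G)$, where $Z\in V^r$, and let $P$ be a PSD kernel. Then*
$$\langle f,h\rangle_P=\mathbb E[f(X_1,Z)h(X_2,Z)P(X_1,X_2)]$$
*is a symmetric positive semidefinite form on bounded Borel functions.*

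*Proof.* a. Take partitions of unity $(\varphi_a)$ whose supports have diameters tending to zero, and points $u_a\in\operatorname{supp}\varphi_a$. A 2-PSD function $S$ is the uniform limit of the sums $\sum S(u_{a_1},\dots,u_{a_{r+2}})\prod_j\varphi_{a_j}(x_j)$. For fixed $a_3,\dots,a_{r+2}$ the coefficients form a PSD matrix. Factoring it writes the sum in terms of integrands of the stated kind.

b. For continuous $f$, the integrand of $\langle f,f\rangle_P$ is 2-PSD. The form is bounded on $L^2$ of the law of $(X_1,Z)$, where continuous functions are dense. ∎

## 3 The hierarchy on graphs with many separated parts

Denote by $G[U]$ the subgraph induced by $U$.

**Theorem 1.** *Let $V_1,\dots,V_m\subset V$ be disjoint non-empty compact sets with no edges between them. Let $r\ge1$, and let $p_1,\dots,p_m\in(0,\frac1{4r}]$ have sum one. Then*
$$\frac1{\nu_r(G)}\le\sum_{i=1}^m\frac{p_i^2}{\nu_0(G[V_i])}+50\,r\sum_{i=1}^mp_i^3 .$$

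For example, the five-cycle has $\nu_0=\sqrt5$ and $\nu_1=\alpha=2$. For $m$ disjoint five-cycles, $\alpha=2m$, while the theorem with $p_i=1/m$ gives $\nu_r\ge\sqrt5\,m-250r$.

The main step is to extend a dual solution of level zero to tuples of every length. The extension adds a term with small mass and rapidly growing moments.

**Lemma 3.** *Let $\xi\in\mathcal M_0(G)$ and $M\ge4$. There are symmetric measures $\mu_k$ on $I_k$ for $k\ge0$, where $\mu_0$ is a number, with the following properties.*

a. *Their total masses are at least one and are non-decreasing in $k$.*

b. *$\mu_{k+2}\{x_1=x_2\}\le q(\xi)\mathbf 1_{k=0}+18M^{k-1}$.*

c. *For all $f\in C(V)$ and all non-negative $\psi\in C(V^k)$,*
$$\begin{pmatrix}\int\psi\,d\mu_k&\int f\otimes\psi\,d\mu_{k+1}\\ \int f\otimes\psi\,d\mu_{k+1}&\int f\otimes f\otimes\psi\,d\mu_{k+2}\end{pmatrix}\succeq0 .$$

*Proof.* Let $(X,Y)$ have law $\xi$. Let $\eta$ be the random measure equal to $\delta_X$ with probability $\frac13$ and to $\frac12(\delta_X+\delta_Y)$ with probability $\frac23$, the choice being independent of $(X,Y)$. Put $\xi_0=1$, let $\xi_1$ be the law of $X$, let $\xi_2=\xi$, and let $\xi_k=0$ for $k\ge3$. Define
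$$\mu_k=\xi_k+\rho M^k\,\mathbb E[\eta^{\otimes k}],\qquad\rho=\frac9{M^2(M-2)}.$$
This measure is symmetric, is supported on $I_k$, and has mass $\mathbf 1_{k\le2}+\rho M^k$. Part a follows from $\rho M^2(M-1)\ge1$, and part b from $\rho M^2\le18/M$.

For part c, evaluate the quadratic form of the matrix at $(t,1)$. The terms involving $\eta$ contribute
$$\rho M^k\,\mathbb E\Big[\Big(\int\psi\,d\eta^{\otimes k}\Big)\Big(t+M\int f\,d\eta\Big)^2\Big]\ge0. \tag{1}$$
The remaining terms contribute $\psi\,\mathbb E[(t+f(X))(t+f(Y))]\ge0$ if $k=0$. They contribute $t^2\int\psi\,d\xi\ge0$ if $k=2$, and zero if $k\ge3$.

If $k=1$, they contribute $\mathbb E[\psi(X)(t^2+2tf(Y))]$. Put $A=t+\frac M2(f(X)+f(Y))$ and $B=t+Mf(X)$. By the symmetry of $\xi$, the expression in (1) equals $\rho M\,\mathbb E[\psi(X)(\frac23A^2+\frac13B^2)]$. Convexity gives
$$\tfrac23A^2+\tfrac13B^2\ge\tfrac19(2A-B)^2=\tfrac19(t+Mf(Y))^2.$$
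Since $\rho M/9=1/(M(M-2))$, the total is non-negative by the identity
$$t^2+2ty+\frac{(t+My)^2}{M(M-2)}=\frac{((M-1)t+My)^2}{M(M-2)}.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 3 to an optimal measure in $\mathcal M_0(G[V_i])$, with $M_i=1/(rp_i)\ge4$. Multiply the $k$-th resulting measure by $p_i^k$ and call it $\mu_{i,k}$.

For $N\ge0$, define a measure $\mu^N$ on $(\bigcup_iV_i)^N$ as follows. For each map $\kappa:[N]\to[m]$, its restriction to $V_{\kappa(1)}\times\dots\times V_{\kappa(N)}$ is the product over all $i\in[m]$ of the measures $\mu_{i,|\kappa^{-1}(i)|}$, placed on the coordinates $\kappa^{-1}(i)$. This measure is symmetric. It is supported on $I_N$ because there are no edges between the parts. Let $Z_N$ be its mass.

We first check the condition of Lemma 2a for $\mu^{r+2}$. Fix the parts containing the last $r$ coordinates. Let $\psi^{(i)}$ be the product of the functions $\psi_j$ whose coordinates lie in $V_i$. Let $\left(\begin{smallmatrix}a_i&b_i\\b_i&c_i\end{smallmatrix}\right)$ be the matrix of Lemma 3c for $f$, $\psi^{(i)}$ and the measures $\mu_{i,k}$. It remains PSD after the scaling by $p_i^k$. Summing over the parts containing $x_1$ and $x_2$ gives
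$$\sum_ic_i\prod_{l\ne i}a_l+\sum_{i\ne j}b_ib_j\prod_{l\ne i,j}a_l .$$
If all $a_i$ are positive, this equals
$$\Big(\prod_la_l\Big)\Big[\Big(\sum_i\frac{b_i}{a_i}\Big)^2+\sum_i\frac{a_ic_i-b_i^2}{a_i^2}\Big]\ge0 .$$
The general case follows by replacing $a_i$ with $a_i+\varepsilon$ and letting $\varepsilon\downarrow0$. Hence $\mu=\mu^{r+2}/Z_{r+2}$ lies in $\mathcal M_r(G)$.

Next we bound $q(\mu)$. By Lemma 3a, adding a coordinate in $V_i$ multiplies the mass of a product by at least $p_i$. Since $\sum_ip_i=1$, we get $Z_{N+1}\ge Z_N$.

Consider the tuples with $x_1=x_2\in V_i$ in which exactly $k$ specified further coordinates lie in $V_i$. Since $\mu_{i,0}\ge1$, their mass is at most $\mu_{i,k+2}\{x_1=x_2\}\,Z_{r-k}$. Using $Z_{r-k}\le Z_{r+2}$ and Lemma 3b, we obtain
$$q(\mu)\le\sum_i\sum_{k=0}^r\binom rk\mu_{i,k+2}\{x_1=x_2\}\le\sum_ip_i^2\Big(\frac1{\nu_0(G[V_i])}+\frac{18}{M_i}(1+p_iM_i)^r\Big).$$
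Finally, $(1+p_iM_i)^r=(1+1/r)^r<e$ and $18e<50$. Lemma 1 completes the proof. ∎

## 4 Bounds on the spherical codes problem

Let $n\ge2$, $d=n-1$ and $0<\theta\le\pi$. Two points of $S^{n-1}$ are adjacent in $\mathcal G_n^\theta$ if $0<\angle(x,y)<\theta$. From now on, $\alpha$ and $\nu_r$ refer to this graph.

Let $\omega$ be the uniform probability measure on the sphere. Let $v(\phi)$ be the measure of a cap of angular radius $\phi$, with $v(\phi)=1$ for $\phi\ge\pi$. Since $\sin(s)/s$ decreases on $(0,\pi]$,
$$v(t\phi)\le t^dv(\phi)\qquad(t\ge1). \tag{2}$$

A *Delsarte kernel of value $\lambda$* is an $O_n$-invariant kernel $F$ such that $F-1$ is PSD, $F\le0$ on $\bar E$, and $F=\lambda$ on $D$. The infimum of these values is the LP bound, and it equals $\nu_0$. Indeed, if $K\ge S$ is feasible at level zero, one averages $1+S$ over $O_n$. In the other direction, $\max(F-1,\lambda g-1)$ is feasible at level zero.

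We will use the standard estimates
$$\frac{2^{-d}}{v(\theta/2)}\le\frac1{v(\theta)}\le\alpha\le\nu_r\le\nu_0\le\frac1{v(\theta/2)}. \tag{3}$$
The second inequality holds because the caps of radius $\theta$ around a maximal code cover the sphere. For the last one, take $F(x,y)=\omega(C_x\cap C_y)/v(\theta/2)^2$, where $C_x$ is the cap of radius $\theta/2$ about $x$.

Let $\Delta_d$ be the sphere packing density of $\mathbb R^d$. The Cohn–Elkies bound $\mathrm{LP}_d$ is the infimum of $\operatorname{vol}(B_{1/2})f(0)$ over continuous, integrable, positive definite functions $f$ on $\mathbb R^d$ with $\int f=1$ and $f(x)\le0$ for $|x|\ge1$. The following limits are known [8]. Section 6 includes a proof of the second one in our setting.

**Proposition 1.** *For fixed $n$ and $\theta\to0$, we have $v(\theta/2)\,\alpha\to\Delta_d$ and $v(\theta/2)\,\nu_0\to\mathrm{LP}_d$.*

### 4.1 Levels that are small compared with the code

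**Theorem 2.** *For all $n\ge2$, $0<\theta\le\pi$ and $r\ge0$,*
$$\frac{\nu_0}{\nu_r}\le\exp\Big(12n\,(r/\nu_0)^{1/(2n-1)}\Big).$$

We will cut most of the sphere into small separated cells. The next lemma shows that each cell keeps its share of the LP bound.

**Lemma 4.** *If $U\subset S^{n-1}$ is compact and $\omega(U)>0$, then $\nu_0(\mathcal G_n^\theta[U])\ge\omega(U)\,\nu_0$.*

*Proof.* By averaging, there is an $O_n$-invariant optimal measure $\mu\in\mathcal M_0(\mathcal G_n^\theta)$. Its marginals equal $\omega$, and $\mu(D\cap U^2)=\omega(U)/\nu_0$. Lemma 2b and the Cauchy–Schwarz inequality for $\mathbf 1_U$ and $1$ give $\mu(U^2)\ge\omega(U)^2$. By both parts of Lemma 2, the normalized restriction of $\mu$ to $U^2$ lies in $\mathcal M_0(\mathcal G_n^\theta[U])$. Now apply Lemma 1. ∎

**Proof of Theorem 2.** Put $u=(r/\nu_0)^{1/(2d+1)}$. The case $r=0$ is trivial. If $u\ge\frac1{12}$, the claim follows from $\nu_0/\nu_r\le2^d$, which is part of (3). So assume $0<u<\frac1{12}$, and put $\phi=\theta/(6u)$.

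We use random ball carving, as in [5]. For independent uniform points $t_1,t_2,\dots$ on the sphere, let
$$V_i=\{x:\ \angle(x,t_i)\le\phi\text{ and }\angle(x,t_j)\ge\phi+\theta\text{ for all }j<i\}.$$
These sets are compact and at mutual distance at least $\theta$. By (2), their expected total measure is
$$\sum_{i\ge1}v(\phi)\big(1-v(\phi+\theta)\big)^{i-1}=\frac{v(\phi)}{v(\phi+\theta)}\ge(1+6u)^{-d}>e^{-6du}.$$
Hence, for some choice of the points, finitely many of these sets, each of positive measure, have total measure $\eta\ge e^{-6du}$.

For these sets put $p_i=\omega(V_i)/\eta$. By (2) and (3),
$$p_i\le\frac{v(\phi)}\eta\le\frac1{\nu_0}\Big(\frac{e^{6u}}{3u}\Big)^d .$$
Since $r=u^{2d+1}\nu_0$ and $e^{6u}<3$, we have $rp_i\le u^{d+1}<\frac14$. Theorem 1 and Lemma 4 now give
$$\frac{\nu_0}{\nu_r}\le\frac1\eta+50\,r\,\nu_0\max_ip_i^2\le e^{6du}+\frac{50u}{9^d}e^{12du}\le e^{12du}(1+6u)\le e^{12nu}.\qquad∎$$

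### 4.2 Levels that are proportional to the code

**Theorem 3.** *Suppose that $\mathrm{LP}_d>\Delta_d$. There are $c,\theta_0>0$ and a positive integer $k$, depending only on $n$, such that*
$$\frac{\nu_0}{\nu_r}\ge1+c\min(1,r/\nu_0)^{2k}\qquad\text{for all }\theta\le\theta_0\text{ and }r\ge2k .$$

The idea is as follows. If $\nu_r$ is close to $\nu_0$, an optimal dual measure almost satisfies complementary slackness with a Delsarte kernel. Then the chance that one point falls in a given window, of diameter comparable to $\theta$, hardly depends on the other points. We can therefore condition on many points falling in the same window. There the counting argument of Lemma 1, which is a form of the finite de Finetti theorem [13], detects the true packing density.

The windows are provided by the next proposition, proved in Section 6.

**Proposition 2.** *Let $\Delta'>\Delta_d$ and $\tau>0$. There are $c_1,c_2,\varepsilon>0$ such that, for all sufficiently small $\theta$, some polynomial $w:[-1,1]\to[0,1]$ of degree at most $2^{-n/2}/\theta$ has the following properties. For every $t\in S^{n-1}$, with $a=\int w(t^\top x)\,d\omega(x)$:*

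a. *$c_1\le a/v(\theta/2)\le c_2$.*

b. *$\sum_{x\in C}w(t^\top x)\le\Delta'a/v(\theta/2)$ for every stable set $C$ of $\mathcal G_n^\theta$.*

c. *The integral of $w(t^\top x)$ over $\{x:w(t^\top x)<\varepsilon\}$ is at most $\tau a$.*

**Proof of Theorem 3.** Choose $\Delta'$ and $\gamma\in(0,1)$ with $\Delta_d<\Delta'<(1-\gamma)\mathrm{LP}_d$. Note that $\Delta'<1$, by (3) and Proposition 1. Apply Proposition 2 with $\tau=\gamma/16$, and fix an integer $k\ge\max(2,16c_2/(\gamma\varepsilon))$. By Proposition 1, for small $\theta$ we have $a\le\frac12$ and
$$B:=\Delta'a/v(\theta/2)\le\min\big(c_2,\ (1-\gamma)\nu_0a\big). \tag{4}$$

Let the law of $(X_1,\dots,X_{r+2})$ be optimal in Lemma 1. Write $Z=(X_3,\dots,X_{r+2})$, and let $\mathbf 1_D$ be the indicator of $X_1=X_2$. Take a Delsarte kernel $F$ of value $\lambda\le2\nu_0$, and put $\delta=\lambda/\nu_r-1$. With $F^-=\max(-F,0)$, we have
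$$\lambda\mathbf 1_D=1+(F-1)+F^-\quad\text{at }(X_1,X_2). \tag{5}$$
The last two terms have non-negative expectations that add up to $\delta$. So each of these expectations is at most $\delta$.

*Step 1: one point is almost independent of the others.* Let $P_j$ be the Gegenbauer polynomials for $S^{n-1}$, normalized by $P_j(1)=1$. Let $h_j$ be the dimension of the space of spherical harmonics of degree $j$. By Schoenberg's theorem [19], $F(x,y)=\sum_jF_jh_jP_j(x^\top y)$ with uniform convergence, where
$$F_j=\int F(x,y)P_j(x^\top y)\,d\omega(y)\ge0,\qquad F_0\ge1.$$
Markov's inequality for polynomials gives $0\le1-P_j(\cos\phi)\le j^2\phi^2/2$. Also, $F\le\lambda$ everywhere and $F\le0$ at angles of at least $\theta$. By (3),
$$F_0-F_j\le\lambda v(\theta)j^2\theta^2/2\le2^dj^2\theta^2 .$$
Thus $F_j\ge\frac12$ for $j\le\deg w$. Since $\mathbb EP_j(X_1^\top X_2)\ge0$ for all $j$ and $\mathbb E[F-1]\le\delta$, we get
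$$\sum_{1\le j\le\deg w}h_j\,\mathbb EP_j(X_1^\top X_2)\le2\delta .$$

Let $T$ be uniform on the sphere and independent of the $X_i$, and put $w_i=w(T^\top X_i)$. Expand $w=\sum_j\hat w_jh_jP_j$. Then $\hat w_0=a$, and $|\hat w_j|\le a$ because $w\ge0$. The Funk–Hecke formula yields
$$\mathbb E[(w_1-a)(w_2-a)]=\sum_{j\ge1}\hat w_j^2h_j\,\mathbb EP_j(X_1^\top X_2)\le2\delta a^2 .$$

Let $H(T,Z)$ be a Borel function with $|H|\le1$. Apply the Cauchy–Schwarz inequality for $\langle\cdot,\cdot\rangle_1$ at each value of $T$, and then Jensen's inequality. This gives $|\mathbb E[(w_1-a)H]|\le a\sqrt{2\delta}$. By symmetry, for every index $i$ and every set $J'$ of at most $r$ other indices,
$$\mathbb E\,\big|\mathbb E[\,w_i/a-1\mid T,(X_l)_{l\in J'}]\big|\le\sqrt{2\delta}. \tag{6}$$

*Step 2: several points in one window.* Let $\ell=\min(\lfloor r/2\rfloor,\lfloor1/(2a)\rfloor)$ and $J=\{k+1,\dots,k+\ell\}$. Then $k+\ell\le r$ and
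$$\tfrac14\min(1,ra)\le\ell a\le\tfrac12. \tag{7}$$
For $0\le j\le k$, define
$$\Pi_j=\prod_{i\le j}\frac{w_i}a\ \prod_{i\in J}(1-w_i),\qquad p=\mathbb E\Pi_0,\qquad\zeta=k!\,(\ell a)^{-k}\sqrt{2\delta}.$$
We have $\frac12\le1-\ell a\le p\le1$. We claim that every bounded Borel function $h=h(T,X_1,\dots,X_j)$ satisfies
$$|\mathbb E[h\Pi_k]-\mathbb E[h\Pi_j]|\le\zeta\|h\|_\infty. \tag{8}$$

For $j<k$, let $R$ be the conditional expectation in (6) with $i=j+1$ and $J'=[j]\cup J$. Then
$$\mathbb E[h\Pi_{j+1}]-\mathbb E[h\Pi_j]=\mathbb E[h\Pi_jR].$$
The function $R$ is almost surely symmetric in $(X_l)_{l\in J'}$. Hence
$$\mathbb E\Big[|R|\prod_{i\in A}w_i\prod_{i\in J'\setminus A}(1-w_i)\Big]$$
has the same value for all $j$-element subsets $A\subset J'$. Summed over these subsets, the products add up to at most one. So (6) gives
$$\mathbb E[\Pi_j|R|]\le\binom{j+\ell}j^{-1}a^{-j}\sqrt{2\delta}\le j!\,(\ell a)^{-j}\sqrt{2\delta}\le\zeta/k .$$
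Telescoping proves (8).

We will show that $\zeta\ge\zeta_0:=\gamma/(24+4c_2/\varepsilon)$. For this we may assume that $\zeta\le1$, and hence $\delta\le1$.

*Step 3: coincidences in the window are rare.* Let $f(X_1,Z)$ be the average of $\Pi_1$ over $T$. Then $0\le f\le1$, and $\mathbb Ef=\mathbb E\Pi_1\le p+\zeta$ by the estimate above for $j=0$. For the form of Lemma 2b with $P=F-1$, identity (5) gives
$$\langle1,1\rangle_P\le\delta,\qquad\langle f,f\rangle_P\le\lambda\,\mathbb E\mathbf 1_D=1+\delta .$$
Multiplying (5) by $f(X_1,Z)$ and using the Cauchy–Schwarz inequality, we obtain
$$\lambda\,\mathbb E[\Pi_1\mathbf 1_D]\le p+\zeta+\sqrt{\delta(1+\delta)}+\delta\le p+3\zeta .$$

Let $\chi_i$ be the indicator of $w_i\ge\varepsilon$, and read $\chi_i/w_i$ as zero when $\chi_i=0$. On the event $X_1=X_2$ we have $\Pi_2\chi_1/w_1\le\Pi_1/a$. Thus (8), with $j=2$, gives
$$\mathbb E\Big[\Pi_k\mathbf 1_D\frac{\chi_1}{w_1}\Big]\le\frac{p+3\zeta}{\lambda a}+\frac\zeta\varepsilon. \tag{9}$$

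*Step 4: the packing condition forces coincidences.* The points $X_1,\dots,X_k$ form a stable set. Group equal points together, and apply the Cauchy–Schwarz inequality and Proposition 2b. Together with $y^2\ge1-2(1-y)$, this gives
$$1-\frac2k\sum_{i\le k}(1-\chi_i)\le\Big(\frac1k\sum_{i\le k}\chi_i\Big)^2\le\frac B{k^2}\sum_{i,j\le k}\mathbf 1_{X_i=X_j}\frac{\chi_i}{w_i}.$$

Multiply by $\Pi_k$, which is symmetric in $X_1,\dots,X_k$, and take expectations. By (8), we have $p-\zeta\le\mathbb E\Pi_k\le2$. By (8) and Proposition 2c, we have $\mathbb E[(1-\chi_1)\Pi_k]\le\tau+\zeta$. On the right-hand side, bound the terms with $i=j$ using $\chi_i/w_i\le1/\varepsilon$, and the other terms using (9). With (4) and $\lambda\ge\nu_0$, this yields
$$p-2\tau-3\zeta\le\frac{2c_2}{k\varepsilon}+(1-\gamma)(p+3\zeta)+\frac{c_2\zeta}\varepsilon .$$
Now $\gamma p\ge\gamma/2$, $2\tau=\gamma/8$ and $2c_2/(k\varepsilon)\le\gamma/8$. Therefore $\gamma/4\le(6+c_2/\varepsilon)\zeta$, that is, $\zeta\ge\zeta_0$.

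It follows that $2\delta\ge(\zeta_0/k!)^2(\ell a)^{2k}$. Proposition 2a and (3) give $a\ge c_12^{-d}/\nu_0$. Using (7) and letting $\lambda\downarrow\nu_0$ proves the theorem. ∎

### 4.3 The threshold

**Corollary 1.** *Fix $n$, let $\theta\to0$ along a sequence, and let $r$ depend on $\theta$.*

a. *If $r/\alpha\to0$, then $v(\theta/2)\,\nu_r\to\mathrm{LP}_d$.*

b. *If $\liminf r/\alpha>0$ and $\mathrm{LP}_d>\Delta_d$, then $\limsup v(\theta/2)\,\nu_r<\mathrm{LP}_d$.*

c. *If $r/\alpha\to\infty$, then $v(\theta/2)\,\nu_r\to\Delta_d$.*

*In particular, when $\mathrm{LP}_d>\Delta_d$, we have $\nu_r/\nu_0\to1$ if and only if $r/\alpha\to0$.*

*Proof.* By (3), $\alpha\le\nu_0\le2^d\alpha$ and $\alpha\to\infty$. The three parts follow by combining Proposition 1 with Theorem 2, Theorem 3 and Lemma 1, respectively. For the last statement, use part a and apply part b to subsequences. ∎

## 5 Connection to the three-point bound

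Let $\beta(n,\theta)$ be the infimum of $F(x,x)+S(x,x,x)$ over $O_n$-invariant pairs $(F,S)$ such that $F-1$ is a PSD kernel, $S$ is 2-PSD, and
$$F(x,y)+S(x,x,y)+2S(x,y,y)\le0\ \text{ on }\bar E,\qquad\sigma(S)\le0\ \text{ on stable triples of distinct points}. \tag{10}$$
This is the bound of Bachoc and Vallentin [1] with continuous functions in place of polynomials of bounded degree, and with their auxiliary $2\times2$ matrix set to zero; see [7, Section 2.2].

Cohn, de Laat and Salmon [7] introduced a Euclidean analogue. Let $\mathrm{TP}_d$ be the infimum of $\operatorname{vol}(B_{1/2})(f_2(0)+f_3(0,0))$ over the following pairs. The function $f_2$ on $\mathbb R^d$ is continuous, integrable and positive definite, with $\int f_2=1$. The function $f_3$ on $\mathbb R^d\times\mathbb R^d$ is symmetric and has PSD finite principal submatrices, but need not be continuous. They satisfy
$$f_2(x)+f_3(x,x)+2f_3(x,0)\le0\quad(|x|\ge1),\qquad f_3(x,y)\le0\quad(|x|,|y|,|x-y|\ge1).$$
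The functions of [7, Theorem 1.1] have this form after rescaling and setting $f_3$ to zero outside the truncation radius.

The table lists rigorous computer-assisted bounds from [7, Table 1.1] and from Li [17, Theorems 6.1, 7.1 and 7.2]. We have converted Li's center densities to densities.

| $d$ | upper bound on $\mathrm{TP}_d$ and on $\Delta_d$ | lower bound on $\mathrm{LP}_d$ |
|---|---|---|
| 3 | 0.770271 | 0.7706 |
| 4 | 0.636108 | 0.6373 |
| 5 | 0.512646 | 0.5172 |

The same strict separation holds for $d=12$ and $d=16$, by [7] and the dual bounds of Cohn and Triantafillou [9]; see [7, Corollary 1.3] and the discussion preceding it. In particular, the hypothesis of Theorem 3 holds in these five cases.

The following proposition, proved in Section 6, transfers the Euclidean bound to the sphere.

**Proposition 3.** *For fixed $n$, we have $\limsup_{\theta\to0}v(\theta/2)\,\beta(n,\theta)\le\mathrm{TP}_d$.*

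**Theorem 4.** *Let $n\in\{4,5,6,13,17\}$. There is $c>0$ such that*
$$\nu_r(\mathcal G_n^\theta)\ge(1+c)\,\beta(n,\theta)\qquad\text{for all }\theta\le c\text{ and }r\le c\,\alpha(\mathcal G_n^\theta).$$

*Proof.* Propositions 1 and 3 give $\liminf_{\theta\to0}\nu_0/\beta\ge\mathrm{LP}_d/\mathrm{TP}_d>1$. For $r\le c\alpha$, Theorem 2 gives $\nu_r/\nu_0\ge\exp(-12nc^{1/(2n-1)})$. This factor tends to one as $c\to0$. ∎

The theorem concerns small angles. It does not exclude that a low level of the hierarchy improves on the three-point bound for a particular kissing number.

## 6 Proofs of Propositions 1–3

Let $s_d$ be the surface area of $S^{n-1}$, so that $v(\theta/2)\sim\operatorname{vol}(B_{1/2})\theta^d/s_d$ as $\theta\to0$.

We use the following classical fact; see [8, Theorem 1.1], where it is attributed to Borodachov, Hardin and Saff. For a $d$-dimensional ball or sphere of $d$-dimensional volume $s$, the largest size of a subset with mutual Euclidean distances at least $t$ is asymptotic to $\Delta_d\,s/\operatorname{vol}(B_{t/2})$ as $t\to0$. This includes the first limit in Proposition 1.

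The transfer arguments below adapt those of Cohn and Zhao [10] and of [7, Theorem 2.3].

**Proof of Proposition 3.** Fix an admissible pair $(f_2,f_3)$ and $\varepsilon\in(0,1)$. Partition the sphere into finitely many small pieces whose boundaries have measure zero. Map each piece to $\mathbb R^d$ by the inverse exponential map at one of its points, which does not decrease distances. Dilate the images by $1+\varepsilon$ and translate them far apart. This gives a map $\iota$ with
$$|\iota(x)-\iota(y)|\ge\min\big(1,(1+\varepsilon)\angle(x,y)\big).$$
If the pieces are small enough, the closure of the image lies in a bounded open set $C$ with $\operatorname{vol}(C)\le(1+\varepsilon)^{d+1}s_d$.

For $\theta\le1$, choose a finite $\varepsilon\theta/4$-net of the sphere. Let $x'$ be the net point nearest to $x$, with ties broken in a fixed order, and put $\Phi(x)=\iota(x')/\theta$. The map $\Phi$ takes finitely many values and is locally constant outside a null set. It satisfies $|\Phi(x)-\Phi(y)|\ge1$ on $\bar E$, because $(1+\varepsilon)(1-\varepsilon/2)\ge1$.

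For a Haar-random $U\in O_n$, define
$$F(x,y)=\mathbb E\,f_2\big(\Phi(Ux)-\Phi(Uy)\big),\qquad S(x,y,z)=\mathbb E\,f_3\big(\Phi(Ux)-\Phi(Uz),\ \Phi(Uy)-\Phi(Uz)\big).$$
These functions are invariant, and they are continuous by bounded convergence. The kernel $F$ is PSD, $S$ is 2-PSD, and (10) holds. Let $F_0=\iint F\,d\omega\,d\omega$. If $F_0>0$, then $F/F_0-1$ is PSD by Schoenberg's theorem, and so
$$\beta(n,\theta)\le\big(f_2(0)+f_3(0,0)\big)/F_0 .$$

To estimate $F_0$, consider the positive semidefinite form $[\rho,\rho']=\iint f_2(x-y)\,d\rho(x)\,d\rho'(y)$. Let $\rho$ be the image of $\omega$ under $\Phi$, and let $\Lambda$ be Lebesgue measure on $C/\theta$. As $\theta\to0$, the distance from the support of $\rho$ to the complement of $C/\theta$ tends to infinity. Hence $[\rho,\Lambda]\to\int f_2=1$. Moreover,
$$\theta^d[\Lambda,\Lambda]=\int f_2(x)\operatorname{vol}\big(C\cap(C+\theta x)\big)\,dx\to\operatorname{vol}(C).$$
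Therefore
$$F_0=[\rho,\rho]\ge\frac{[\rho,\Lambda]^2}{[\Lambda,\Lambda]}=(1+o(1))\frac{\theta^d}{\operatorname{vol}(C)}.$$
Letting $\theta\to0$ and then $\varepsilon\to0$ proves the claim. ∎

**Proof of Proposition 1.** The preceding proof with $f_3=0$ produces Delsarte kernels. It shows that $\limsup v(\theta/2)\,\nu_0\le\mathrm{LP}_d$.

For the reverse inequality, fix $\varepsilon\in(0,1)$. Choose finitely many small disjoint closed caps that cover nearly all of the sphere. Project each cap orthogonally to the tangent space at its center, and place the resulting balls disjointly in $\mathbb R^d$. We can arrange that their union $C$ has volume at least $(1-\varepsilon)s_d$. The inverse map $\Psi:C\to S^{n-1}$ satisfies $\angle(\Psi(x),\Psi(y))\ge\min(|x-y|,\theta_1)$ for some $\theta_1>0$.

Let $\theta\le\theta_1$, and let $F$ be a Delsarte kernel of value $\lambda$. Extend $H(x,y)=F(\Psi(x),\Psi(y))$ by zero outside $C^2$, and put $f(y)=\int H(x+y,x)\,dx$. This function is continuous and compactly supported, and $f(y)\le0$ for $|y|\ge\theta$. It is positive definite because $f(y-y')=\int H(x+y,x+y')\,dx$.

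We have $f(0)=\lambda\operatorname{vol}(C)$. Since $F-1$ is PSD, we also have $\int f\ge\operatorname{vol}(C)^2$. Rescaling $f$ gives $\mathrm{LP}_d\le\operatorname{vol}(B_{\theta/2})\lambda/\operatorname{vol}(C)$. Hence $\liminf v(\theta/2)\,\nu_0\ge(1-\varepsilon)\mathrm{LP}_d$, and we let $\varepsilon\to0$. ∎

**Proof of Proposition 2.** Choose $\Delta''\in(\Delta_d,\Delta')$. By the classical fact above, there is $R$ such that $B_R\subset\mathbb R^d$ contains at most $\Delta''(2R)^d$ points at mutual distances at least one. The exponential map of the sphere is 1-Lipschitz. So a cap of radius $R\theta$ contains at most this many points of a stable set $C$.

For $w\ge0$, put $w^*(y)=\max\{w(t^\top x):\angle(x,y)\le R\theta\}$. Integrating $w^*$ over the caps of radius $R\theta$ about the points of $C$ gives
$$v(R\theta)\sum_{x\in C}w(t^\top x)\le\Delta''(2R)^d\int w^*\,d\omega .$$
Since $v(R\theta)/v(\theta/2)\to(2R)^d$, part b will follow from
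$$\limsup_{\theta\to0}\ \frac1a\int w^*\,d\omega<\frac{\Delta'}{\Delta''}. \tag{11}$$

Let $L\ge2^{n/2}d$ and $m=\lceil1/(L\theta)\rceil$. We take a power of the Fejér kernel,
$$w(\cos\phi)=\Big(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big)^{2d}.$$
This is a polynomial in $\cos\phi$ of degree $d(m-1)\le2^{-n/2}/\theta$, with values in $[0,1]$. For $0\le s\le m\pi$, it satisfies
$$w(\cos(s/m))\le\bar\psi(s):=\min\big(1,(\pi/s)^{2d}\big).$$
As $\theta\to0$, the left-hand side converges locally uniformly to $\psi(s)=\big(2\sin(s/2)/s\big)^{2d}$.

In polar coordinates about $t$, the measure $\omega$ has radial density $b_d\sin^{d-1}\phi$ for a constant $b_d>0$. Put $\psi_L(s)=\max\{\psi(s'):|s'-s|\le R/L\}$. Since $mR\theta\to R/L$, dominated convergence gives
$$m^da\to b_d\int_0^\infty\psi(s)s^{d-1}ds,\qquad m^d\int w^*\,d\omega\to b_d\int_0^\infty\psi_L(s)s^{d-1}ds .$$
The ratio of these limits tends to one as $L\to\infty$. Fix $L$ so large that (11) holds.

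Part a follows because $m^dv(\theta/2)$ also has a positive finite limit. Finally, the integral in part c is at most
$$b_d\,m^{-d}\int_0^\infty\min(\varepsilon,\bar\psi(s))\,s^{d-1}ds .$$
The last integral does not depend on $\theta$ and tends to zero with $\varepsilon$. This proves part c. ∎
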